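# Sharp Convergence Rates for the Dual Algorithm in Convex Generalized Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of Barros, Frenk, Schaible and Zhang for the standard dual of a convex generalized fractional program on a compact set. Its known error bound after $k$ iterations is $(1-\delta/\Delta)^k$ times the initial error, where $\delta$ and $\Delta$ are the extreme values of all denominators. Under the same assumptions we replace this factor by $(\chi^{1/k}-\theta)^k$. Here $1/\theta$ bounds the variation of each single denominator and $\chi$ bounds the disparity between their scales. Over all dimensions and all choices of subproblem solutions, the new bound is attained up to a factor $1-O(1/k)$. Hence bad scaling of the ratios affects the iteration count only logarithmically. This remains true without any constraint qualification if the subproblems are solved to a fixed relative accuracy. We also show that the strong Slater condition in the known superlinear convergence result can be replaced by the ordinary one. For problems with unique, strictly complementary solutions we compute the exact convergence factor of every infinite run. It follows that, for almost all affine perturbations of the data, the known uniqueness condition for superlinear convergence is also necessary. For quadratic data on a polytope, this condition and the Slater condition imply quadratic convergence.

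**Key words:** Generalized fractional programming, dual algorithm, rate of convergence, scaling, strict complementarity.

## 1. Introduction

A generalized fractional program asks for the minimum of the largest of finitely many ratios. Such problems are commonly solved through a sequence of parametric problems. The Dinkelbach-type algorithm of Crouzeix *et al.* (1985) does this on the primal side. For convex problems, Barros *et al.* (1996a) gave a dual counterpart, and Barros *et al.* (1996b) extended it to the standard dual, in which the constraints are dualized together with the ratios. This last method, which we call the dual algorithm, is the subject of the present paper.

Two results describe its speed. By Theorem 5 of Barros *et al.* (1996b), under a Slater condition each iteration multiplies the error by at most $1-\delta/\Delta$, where $\delta$ and $\Delta$ are the smallest and the largest value taken by any denominator. By their Proposition 7, convergence is superlinear if a strong Slater condition holds and certain single-ratio problems have unique solutions. Later treatments place the method in more general frameworks (Frenk and Schaible, 2005; Chen *et al.*, 2009) or regularize it (El Haffari and Roubi, 2017). We know of no better a priori bound for the algorithm itself, and of no converse to the superlinear result.

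The factor $1-\delta/\Delta$ has an evident weakness. Multiplying one numerator and its denominator by a large constant does not change the problem, but it multiplies the guaranteed number of iterations by roughly that constant. Yet Barros *et al.* (1996b) observed in experiments that rescaling the ratios hardly helps the dual algorithm, although it does help the primal one.

Our main result gives a reason for this. Suppose that each denominator varies by a factor of at most $1/\theta$, and that their scales differ by a factor of at most $\chi$. Then the error after $k$ iterations is at most $(\chi^{1/k}-\theta)^k$ times the initial error. The earlier bound is the special case $\chi=1$, $\theta=\delta/\Delta$. The number of iterations needed to reduce the error by a factor $\epsilon\le 1/2$ falls from $O((\chi/\theta)\ln(1/\epsilon))$ to $O(\theta^{-1}\ln(\chi/\epsilon))$. For $\theta\le1/2$ this order is optimal in the worst case.

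We then turn to the asymptotic behavior. We weaken the assumptions for superlinear convergence, determine the exact convergence factor of strictly complementary problems with unique solutions, and show that almost all problems are of this kind. We also give conditions for quadratic convergence that require neither unique multipliers nor strict complementarity.

Several ideas come from earlier work. The proof of the main bound extends the inequality with which Radzik (1992) analyzed Newton's method for one ratio. When $\theta=1$ the dual algorithm is Newton's method for a convex equation, and our bound has the order $\exp(-k\ln k+O(k))$ known in that setting; see Wang *et al.* (2026). Relative accuracy in the subproblems is modeled as in Aravkin *et al.* (2019). The genericity argument rests on a theorem of Drusvyatskiy and Lewis (2011), which goes back to Larman (1971) and Pataki and Tunçel (2001).

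We propose no new method, and we do not claim that the dual algorithm is the fastest one available. Bisection halves an interval of uncertainty regardless of the denominators, and Gugat (1996) gave a different method that always converges superlinearly on the class he considers. Higher orders are known for one ratio (Schaible, 1976) and, under regularity conditions, for the scaled primal algorithm (Borde and Crouzeix, 1987).

Section 2 recalls the algorithm. Sections 3.1 and 3.2 contain the global and the asymptotic results for the nonlinear case. Section 3.3 shows by linear examples that the main bound is sharp. The scaled algorithm is treated in Section 4, and Section 5 concludes.

## 2. Generalized Fractional Programming

Let $S\subset\mathbb R^n$ be compact and convex, let $h:\mathbb R^n\to\mathbb R^r$ have convex components, and let $\mathcal X:=\{x\in S:h(x)\le0\}$ be nonempty. For $i\in I:=\{1,\dots,m\}$, let $f_i$ and $g_i$ be continuous on $S$, with $f_i$ convex and $g_i$ positive. We require one of the following conditions:

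(C1) every $g_i$ is concave on $S$ and every $f_i$ is nonnegative on $\mathcal X$;

(C2) every $g_i$ is affine on $S$.

These are our *standing assumptions*. The problem is

$$\lambda_*:=\min_{x\in\mathcal X}\max_{i\in I}\frac{f_i(x)}{g_i(x)}.\tag{P}$$

Let $\Sigma$ be the unit simplex of $\mathbb R^m$ and $W:=\Sigma\times\mathbb R^r_+$. For $w=(y,z)\in W$ put

$$L(x,w,\lambda):=y^\top(f(x)-\lambda g(x))+z^\top h(x),\qquad G(w,\lambda):=\min_{x\in S}L(x,w,\lambda),$$

$$d(w):=\min_{x\in S}\frac{y^\top f(x)+z^\top h(x)}{y^\top g(x)},\qquad F(\lambda):=\min_{x\in\mathcal X}\max_{i\in I}\{f_i(x)-\lambda g_i(x)\}.$$

The standard dual (D) maximizes $d$ over $W$. We have $d(w)\le\lambda_*$ and $F(\lambda_*)=0$, while $F(\lambda)>0$ for $\lambda<\lambda_*$. Whenever all $f_i-\lambda g_i$ are convex, the minimax theorem (Sion, 1958) gives $F(\lambda)=\sup_{w\in W}G(w,\lambda)$.

The *Slater condition* asks for a point $\hat x\in\mathcal X\cap\operatorname{ri}S$ with $h_j(\hat x)<0$ for every $h_j$ that is not affine. It ensures that the above supremum is attained and that (D) has an optimal solution with value $\lambda_*$ (Barros *et al.*, 1996b, Proposition 1). The *strong Slater condition* asks for $h(\hat x)<0$.

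We state the algorithm with accuracy parameters $\gamma_k\in(0,1]$.

ALGORITHM 1.

**Step 0.** Take $\lambda_0\le\lambda_*$, with $\lambda_0\ge0$ unless (C2) holds, and let $k:=1$.

**Step 1.** If $F(\lambda_{k-1})=0$, stop. Otherwise find $w_k=(y_k,z_k)\in W$ with $G(w_k,\lambda_{k-1})\ge\gamma_kF(\lambda_{k-1})$.

**Step 2.** Let $\lambda_k:=d(w_k)$ and $k:=k+1$, and return to Step 1.

A run is *exact* if all $\gamma_k=1$, and *asymptotically exact* if $\gamma_k\to1$. The exact runs started at $\lambda_0=0$ under (C1), or at some $\lambda_0=d(w_0)$ under (C2), are those of Algorithm 3 of Barros *et al.* (1996b). Taking $S=\mathcal X$ and omitting $h$ gives the algorithm of Barros *et al.* (1996a). If $\gamma_k<1$, Step 1 can be carried out without any constraint qualification.

We write

$$e_k:=\lambda_*-\lambda_k,\qquad s_k:=\lambda_k-\lambda_{k-1},\qquad G_k:=G(w_k,\lambda_{k-1}),$$

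with $e_k:=0$ after termination. Let $x_k\in\mathcal X$ attain $F(\lambda_{k-1})$ and let $\xi_k\in S$ attain $d(w_k)$. Finally, $\delta$ and $\Delta$ denote the minimum and the maximum of $g_i(x)$ over $I\times S$.

LEMMA 1. *In every iteration $k$ that reaches Step 2, and for all $w\in W$ and $\lambda\in\mathbb R$,*

$$0<G_k\le s_k\,y_k^\top g(\xi_k),\tag{1}$$

$$L(x_k,w,\lambda)\le F(\lambda_{k-1})-(\lambda-\lambda_{k-1})\,y^\top g(x_k),\tag{2}$$

$$e_{k-1}\min_{i\in I}g_i(x_k)\le F(\lambda_{k-1})\le\Delta e_{k-1}.\tag{3}$$

*Proof.* Since $L(\xi_k,w_k,\lambda_k)=0$, we have $G_k\le L(\xi_k,w_k,\lambda_{k-1})=s_ky_k^\top g(\xi_k)$. Since $h(x_k)\le0$, we have $L(x_k,w,\lambda_{k-1})\le F(\lambda_{k-1})$, which is equivalent to (2). Some index $i$ satisfies $f_i(x_k)\ge\lambda_*g_i(x_k)$, and this gives the left inequality in (3). The right one follows by inserting an optimal solution of (P) in the definition of $F$. ∎

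From (1) and (3) we obtain

$$e_k\le(1-\gamma_k\delta/\Delta)\,e_{k-1}.\tag{4}$$

For exact runs this is the a priori estimate in Theorem 5 of Barros *et al.* (1996b).

## 3. Convergence of the Dual Algorithm

### 3.1. Nonlinear Case: Global Bounds

The quotient $\Delta/\delta$ combines the variation of each denominator with the differences between denominators. To separate the two, choose $\omega\in\mathbb R^m$ with positive components, $\theta\in(0,1]$ and $\chi\ge1$ such that

$$g\le\omega\ \text{ on }S,\qquad g\ge\theta\omega\ \text{ on }\mathcal X,\qquad \omega_{\max}\le\chi\,\omega_{\min},\tag{5}$$

where $\omega_{\max}$ and $\omega_{\min}$ are the extreme components of $\omega$. One admissible choice is $\omega_i=\Delta$, $\theta=\delta/\Delta$, $\chi=1$. Another is

$$\omega_i=\max_Sg_i,\qquad \theta=\min_{i\in I}\frac{\min_{\mathcal X}g_i}{\max_Sg_i},\qquad \chi=\frac{\omega_{\max}}{\omega_{\min}},$$

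and this $\theta$ is unaffected by rescaling the ratios. The algorithm does not need to know $\omega$, $\theta$ or $\chi$.

THEOREM 2. *If (5) holds, then every exact run satisfies*

$$e_k\le\left(\chi^{1/k}-\theta\right)^ke_0\qquad\text{for all }k\ge1.\tag{6}$$

*For an arbitrary run, (6) holds with $\chi$ replaced by $M:=\chi/(\gamma_1\cdots\gamma_k)$.*

*Proof.* We may assume $e_k>0$. For $1\le j\le k$ put $\nu_j:=y_j^\top\omega$ and $u_j:=G_j/\nu_j$. Also put $\nu_{k+1}:=\omega_{\min}$ and $u_{k+1}:=\theta e_k$. All these numbers are positive, and (1) gives $u_j\le s_j$ for $j\le k$. We claim that

$$\nu_{j+1}(u_{j+1}+\theta s_j)\le F(\lambda_{j-1}),\qquad 1\le j\le k.$$

For $j<k$ this follows from (2) at iteration $j$, with $w=w_{j+1}$ and $\lambda=\lambda_j$. For $j=k$ it follows from (3), because $e_{k-1}=s_k+e_k$.

Let $q_j:=\nu_j/(\gamma_j\nu_{j+1})$. Using $F(\lambda_{j-1})\le\nu_ju_j/\gamma_j$ and $s_j\ge u_j$, we obtain

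$$u_{j+1}\le(q_j-\theta)\,u_j.$$

In particular $q_j>\theta$, and

$$\theta e_k\le s_j\prod_{l=j}^k(q_l-\theta),\qquad\prod_{l=j}^kq_l\le M\qquad(1\le j\le k).\tag{7}$$

Now let $t_1,\dots,t_k\ge\theta$ have product at most $M$. By the arithmetic-geometric mean inequality,

$$\prod_{l}(1-\theta/t_l)^{1/k}+\prod_l(\theta/t_l)^{1/k}\le1,$$

and therefore

$$\prod_l(t_l-\theta)\le R:=(M^{1/k}-\theta)^k.$$

Apply this to $q_j,\dots,q_k$ together with $j-1$ ones. By (7),

$$\theta(1-\theta)^{j-1}e_k\le R\,s_j,\qquad1\le j\le k.$$

Applying it to $k$ ones gives $(1-\theta)^ke_k\le R\,e_k$. Add these $k+1$ inequalities. The left sides sum to $e_k$, and the right sides sum to $R(s_1+\dots+s_k+e_k)=Re_0$. ∎

Since $k\chi^{-1/k}\ge k-\ln\chi$, we have

$$(\chi^{1/k}-\theta)^k=\chi(1-\theta\chi^{-1/k})^k\le\chi\exp(-\theta(k-\ln\chi)).$$

Hence an exact run has $e_k\le\epsilon e_0$ as soon as

$$k\ge\ln\chi+\theta^{-1}\ln(\chi/\epsilon).\tag{8}$$

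For example, let $S=[0,1]$, $g_1(x)=1+x$, $g_2(x)=10^6(2-x)$ and $\epsilon=10^{-6}$. Estimate (4) guarantees this accuracy only after more than $2.7\cdot10^7$ iterations. With $\theta=1/2$ and $\chi=10^6$, estimate (6) guarantees it after 56.

The primal Dinkelbach-type algorithm has no such property. Take $\mathcal X=[-1,1]$, $f(x)=(x,-\chi x)$ and $g(x)=(1,\chi)$, so that $\theta=1$ and $\lambda_*=0$. That algorithm maps $\lambda\in(0,1]$ to $\lambda(\chi-1)/(\chi+1)$, and so it needs a number of iterations of order $\chi$ to halve the error.

With a fixed accuracy $\gamma_k=\gamma$, Theorem 2 yields convergence only if $1/\gamma<1+\theta$. For $\theta=1$ this is the restriction $1/\gamma<2$ in the bound for the inexact Newton method of Aravkin *et al.* (2019). The restriction disappears if we compare iterations that lie further apart.

THEOREM 3. *Let (5) hold, let $\gamma_k\ge\gamma>0$ for all $k$, and put $N:=\lceil2/(\gamma\theta)\rceil$. Then, without any constraint qualification,*

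$$e_{PN}\le2^{1-P}\chi^2e_0\qquad\text{for all integers }P\ge1.$$

*Proof.* We may assume $P\ge2$ and $e_{PN}>0$. Divide the iterations into $P$ consecutive blocks of length $N$. Let $\ell_p:=\lambda_{pN}-\lambda_{(p-1)N}$, let $j_p$ be an iteration with the shortest step in block $p$, and let $c_p:=y_{j_p}^\top\omega$. By (1),

$$N\gamma\,F(\lambda_{j_p-1})\le c_p\ell_p.\tag{9}$$

For $p\le P-2$, apply (2) at iteration $j_p$ with $w=w_{j_{p+2}}$ and $\lambda=\lambda_{j_{p+2}-1}$. The left side is at least $G_{j_{p+2}}>0$, and $\lambda-\lambda_{j_p-1}\ge\ell_{p+1}$. Hence

$$\theta c_{p+2}\ell_{p+1}\le F(\lambda_{j_p-1}).$$

Together with (9), this shows that $\Pi_p:=c_pc_{p+1}\ell_p$ satisfies $\Pi_{p+1}\le\Pi_p/2$. Therefore $\Pi_{P-1}\le2^{2-P}\omega_{\max}^2e_0$. On the other hand, (9) and (3) give

$$\Pi_{P-1}\ge N\gamma\theta\,\omega_{\min}^2e_{PN}\ge2\omega_{\min}^2e_{PN}.$$

Combining the two estimates proves the result. ∎

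Thus $O((\gamma\theta)^{-1}\ln(\chi/\epsilon))$ iterations suffice for $\epsilon\le1/2$, even when (D) has no optimal solution.

### 3.2. Nonlinear Case: Asymptotic Rates

Let $\varphi:=(f-\lambda_*g,\,h)$. Its $m+r$ components are convex on $S$, and $w^\top\varphi(x)=L(x,w,\lambda_*)$. The primal and dual solution sets are

$$\mathcal X_*=\{x\in S:\varphi(x)\le0\},\qquad W_*=\{w\in W:w^\top\varphi\ge0\text{ on }S\}.$$

For $w\in W_*$, the minimizers in the single-ratio problem $d(w)$ form the convex set

$$S(w):=\{x\in S:w^\top\varphi(x)=0\}\supseteq\mathcal X_*.$$

Along an infinite asymptotically exact run, (4) gives $e_k\to0$. By (3), all accumulation points of $\{x_k\}$ then lie in $\mathcal X_*$. We will also use the relations

$$w_k^\top\varphi(x)\ge-e_k\,y_k^\top g(x)\quad(x\in S),\qquad\text{with equality at }x=\xi_k.\tag{10}$$

Proposition 7 of Barros *et al.* (1996b) proves superlinear convergence if the strong Slater condition holds and $S(w)$ is a singleton for every $w\in W_*$. The strong Slater condition serves there to bound the multipliers. The next lemma shows that the ordinary condition is enough.

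LEMMA 4. *Under the Slater condition there is a constant $C$ with the following property. For every $w=(y,z)\in W$ with $d(w)\ge\lambda_0$ there exists $z'\ge0$ such that $\|z'\|\le C$ and $z'^\top h=z^\top h$ on $S$.*

*Proof.* The inequality $d(w)\ge\lambda_0$ bounds $z^\top h$ from below on $S$, uniformly in $w$. Evaluating at $\hat x$ bounds $z_j$ for every $j$ with $h_j(\hat x)<0$. The remaining indices form a set $J$, and $h_j$ is affine for $j\in J$.

Thus $A:=\sum_{j\in J}z_jh_j$ is affine, vanishes at $\hat x$, and is uniformly bounded from below on $S$. Since $\hat x\in\operatorname{ri}S$, there is a $\tau>0$ with $\hat x-\tau(x-\hat x)\in S$ for all $x\in S$. The identity $A(x)=-A(\hat x-\tau(x-\hat x))/\tau$ bounds $A$ from above as well.

By Carathéodory's theorem for cones, the restriction of $A$ to $S$ is a nonnegative combination of linearly independent restrictions of the $h_j$, $j\in J$. There are finitely many such subfamilies, so the coefficients are uniformly bounded. ∎

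Replacing $z_k$ by $z_k'$ changes neither $L(\cdot,w_k,\cdot)$ on $S$ nor the values $\lambda_k$. Under the Slater condition we may and will assume that $\{w_k\}$ is bounded. Define

$$\sigma:=\sup_{w\in W_*}\min_{x\in\mathcal X_*}y^\top g(x),$$

a marginal value of the type studied by Gol'shtein (1972). Let $W_{**}$ be the set of $w\in W_*$ attaining this supremum, and let

$$\beta:=\sup\{y^\top g(x):w\in W_{**},\ x\in S(w)\}.$$

THEOREM 5. *Under the Slater condition, consider an infinite asymptotically exact run. Then $G_k/e_{k-1}\to\sigma$, all accumulation points of $\{w_k\}$ lie in $W_{**}$, and*

$$\limsup_{k\to\infty}\frac{e_k}{e_{k-1}}\le1-\frac\sigma\beta.$$

*In particular, convergence is superlinear if $S(w)$ is a singleton for every $w\in W_{**}$.*

*Proof.* For $w\in W_*$, inequality (2) with $\lambda=\lambda_*$ gives $F(\lambda_{k-1})\ge e_{k-1}y^\top g(x_k)$. Since $\gamma_k\to1$ and $\{x_k\}$ accumulates only in $\mathcal X_*$, it follows that $\liminf G_k/e_{k-1}\ge\sigma$. On the other hand,

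$$G_k\le L(x,w_k,\lambda_{k-1})\le e_{k-1}\,y_k^\top g(x)\qquad(x\in\mathcal X_*).\tag{11}$$

Take any subsequence along which $(w_k,\xi_k)\to(\bar w,\bar\xi)$. By (10), $\bar w\in W_*$ and $\bar\xi\in S(\bar w)$. By (11), along this subsequence

$$\limsup G_k/e_{k-1}\le\min_{\mathcal X_*}\bar y^\top g\le\sigma.$$

This proves the first two assertions. By (1),

$$1-\frac{e_k}{e_{k-1}}\ge\frac{G_k/e_{k-1}}{y_k^\top g(\xi_k)},$$

and along the subsequence the right side tends to $\sigma/\bar y^\top g(\bar\xi)\ge\sigma/\beta$. Finally, if $S(w)$ is a singleton for every $w\in W_{**}$, then each of these sets equals $\mathcal X_*$, and so $\beta=\sigma$. ∎

Corollary 8 of Barros *et al.* (1996b) gives superlinear convergence under strict convexity and the strong Slater condition. In each of its three cases, an infinite run has all $f_i-\lambda_*g_i$ strictly convex. No constraint qualification is needed in this situation.

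PROPOSITION 6. *If every $f_i-\lambda_*g_i$ is strictly convex on $S$, then every infinite asymptotically exact run converges superlinearly.*

*Proof.* Here $\mathcal X_*=\{x_*\}$, so $x_k\to x_*$. The continuous function

$$\kappa(x):=\min_{i\in I}\left\{\tfrac12\varphi_i(x)+\tfrac12\varphi_i(x_*)-\varphi_i\!\left(\tfrac{x+x_*}2\right)\right\}$$

is positive on $S\setminus\{x_*\}$. The function $w_k^\top\varphi$ is nonpositive at $\xi_k$ and at $x_*$, and by (10) it is at least $-\Delta e_k$ at their midpoint. Hence $\kappa(\xi_k)\le\Delta e_k$, and $\xi_k\to x_*$.

Take any subsequence with $y_k\to\bar y$. By (10), $\bar y^\top(f-\lambda_*g)\ge0$ on $\mathcal X$. Now (2) with $w=(\bar y,0)$ and $\lambda=\lambda_*$, combined with (1), gives

$$\frac{s_k}{e_{k-1}}\ge\gamma_k\frac{\bar y^\top g(x_k)}{y_k^\top g(\xi_k)}\to1.\qquad∎$$

We next identify problems for which the estimate in Theorem 5 is an equality.

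DEFINITION 7. Problem (P) is *regular* if the Slater condition holds, $\mathcal X_*=\{x_*\}$, $W_*=\{w_*\}$, and the solutions are strictly complementary in the following sense:

(a) $\varphi_j(x_*)<0$ whenever the $j$th component of $w_*$ is zero;

(b) $x_*\in\operatorname{ri}S_*$, where $S_*:=S(w_*)$.

No differentiability is involved, and (b) holds automatically if $S_*$ is a singleton.

THEOREM 8. *If (P) is regular, then every infinite asymptotically exact run satisfies*

$$\lim_{k\to\infty}\frac{e_k}{e_{k-1}}=\rho_*:=1-\frac{y_*^\top g(x_*)}{\max_{x\in S_*}y_*^\top g(x)}.\tag{12}$$

*Moreover, $\rho_*=0$ if and only if $y_*^\top g$ is constant on $S_*$.*

*Proof.* By Theorem 5 we have $w_k\to w_*$, $\sigma=y_*^\top g(x_*)$ and $\limsup e_k/e_{k-1}\le\rho_*$.

Let $J_+$ be the support of $w_*$. A positive combination of the convex functions $\varphi_j$, $j\in J_+$, vanishes on $S_*$. Hence each of them is affine on $S_*$, and each vanishes at $x_*$.

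The function $y_*^\top g$ is also affine on $S_*$. This is clear under (C2). Otherwise $\lambda_*>\lambda_0\ge0$, and for $i\in I\cap J_+$ the affine function $\varphi_i$ on $S_*$ is the sum of the convex functions $f_i$ and $-\lambda_*g_i$, so both are affine there. With (b), this proves the last assertion.

Now define

$$\zeta_k(x):=\frac{w_k^\top\varphi(x)}{e_{k-1}}+y_*^\top g(x)-\sigma.$$

From $L(x,w_k,\lambda_{k-1})\ge G_k$, $G_k/e_{k-1}\to\sigma$ and $y_k\to y_*$ we get $\zeta_k\ge-o(1)$ uniformly on $S$. At $x_*$ this reads

$$\sum_{j\notin J_+}\frac{w_{k,j}\,\varphi_j(x_*)}{e_{k-1}}\ge-o(1).$$

By (a), it follows that $w_{k,j}=o(e_{k-1})$ for $j\notin J_+$.

Deleting these terms changes $\zeta_k$ uniformly by $o(1)$. What remains is affine on $S_*$, vanishes at $x_*$, and is at least $-o(1)$. By (b) and the reflection used in Lemma 4, it tends to zero on $S_*$. Thus $\zeta_k(\xi)\to0$ for every $\xi\in S_*$, and (10) gives

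$$\frac{e_k}{e_{k-1}}\ge\frac{y_*^\top g(\xi)-\sigma-\zeta_k(\xi)}{y_k^\top g(\xi)}\to1-\frac{\sigma}{y_*^\top g(\xi)}.$$

Maximizing over $\xi\in S_*$ completes the proof. ∎

The proofs of Theorems 5 and 8 do not use the link between consecutive iterations. They apply to any sequence of single iterations whose starting values tend to $\lambda_*$ from below. Consequently, if $\rho_*>0$, no exact run started sufficiently close to $\lambda_*$, and below it, terminates.

To show that regularity is typical we use Corollary 3.5 of Drusvyatskiy and Lewis (2011). It states that, for a proper convex function $D$ on a Euclidean space and almost every $u$, the function $w\mapsto D(w)-u^\top w$ has at most one minimizer $w_*$, and this minimizer satisfies $u\in\operatorname{ri}\partial D(w_*)$.

THEOREM 9. *Replace the data of (P) by*

$$f_i(x)+a^\top x+b_i,\qquad g_i(x)+p^\top x,\qquad h_j(x)+c_j.$$

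*For Lebesgue almost all $(a,b,c,p)$ for which the standing assumptions still hold, the perturbed problem is regular. Moreover, for almost all such parameters, either its set $S_*$ is a singleton or $y_*^\top g(x)+p^\top x$ is not constant on $S_*$.*

*Proof.* The vectors $c$ that leave the feasible set nonempty form a convex set. Its boundary is null, and on its interior $\mathcal C$ the strong Slater condition holds. Let $\Lambda:=\mathbb R$ if all $g_i$ are affine, and $\Lambda:=[0,\infty)$ otherwise. We first treat $\lambda\in\Lambda$ as a free parameter.

For $\alpha\in\mathbb R^n$, let $\psi$ have the convex components $f_i(x)-\lambda g_i(x)+\alpha^\top x$ and $h_j(x)$. For $u=(b,c)\in\mathbb R^m\times\mathcal C$, the function $w^\top(\psi(x)+u)$ has saddle points on $S\times W$, with value

$$V(\lambda,\alpha,u)=\min\Big\{\max_{i\in I}(\psi_i(x)+b_i):x\in S,\ h(x)+c\le0\Big\}.$$

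Let $\iota$ be the vector of $m$ ones followed by $r$ zeros. Call $(\lambda,\alpha,u,p)$ *good* if the following hold:

1. there is exactly one saddle point $(x_*,w_*)$;
2. $\psi_j(x_*)+u_j<V\iota_j$ for all $j$ outside the support $J_+$ of $w_*$;
3. $x_*\in\operatorname{ri}S_*$, where $S_*:=\operatorname{argmin}_Sw_*^\top\psi$;
4. $S_*$ is a singleton, or $y_*^\top g(x)+p^\top x$ is not constant on $S_*$.

A failure of any of these conditions is witnessed by finitely many points satisfying a Borel condition. For condition 3, for instance, the witnesses are a saddle point and a point $\xi\in S_*$ such that $x_*+(x_*-\xi)/l\notin S_*$ for all positive integers $l$. The sets on which the conditions fail are therefore analytic, hence Lebesgue measurable, and Fubini's theorem applies to them.

For fixed $(\lambda,u)$, the function $V$ is concave in $\alpha$, and each primal solution is a supergradient. Hence the primal solution is unique for almost all $\alpha$.

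Next fix $(\lambda,\alpha)$. Put $D(w):=\max_{x\in S}\{-w^\top\psi(x)\}$ on $W$, and $D:=+\infty$ elsewhere. The dual solutions are the minimizers of $D(w)-u^\top w$. For almost all $u$, therefore, the dual solution $w_*$ is unique and $u\in\operatorname{ri}\partial D(w_*)$. The subdifferential formula for a maximum gives

$$\partial D(w_*)=-\operatorname{conv}\psi(S_*)+\{\tau\iota-s:\tau\in\mathbb R,\ s\ge0,\ s_j=0\text{ for }j\in J_+\}.$$

On $S_*$ the function $\psi_j$ is affine for $j\in J_+$ and convex for the other $j$. Hence $\partial D(w_*)$ is the projection, on the last variable, of the convex set

$$K:=\{(x,\tau,u'):x\in S_*,\ \psi(x)+u'\le\tau\iota,\text{ with equality in the components }J_+\}.$$

Relative interiors commute with linear maps (Rockafellar, 1970, Theorem 6.6), so some $(x,\tau,u)$ lies in $\operatorname{ri}K$. The defining relations of $K$ show that $(x,w_*)$ is a saddle point and that $\tau=V$. Since $K$ projects onto $S_*$, we have $x\in\operatorname{ri}S_*$. For $j\notin J_+$ one can decrease $u_j$ within $K$, so one can also increase it slightly, and the $j$th inequality is strict. Thus conditions 1–3 hold almost everywhere.

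Given conditions 1–3, the set $S_*$ does not depend on $p$, and condition 4 fails only for $p$ in a subset of a hyperplane. So almost all tuples are good.

It remains to eliminate $\lambda$. Adding the same constant to all $b_i$ does not affect goodness. Hence the tuples with $b_1=0$ that are not good form a null subset $\mathcal Z$ of $\{b_1=0\}$. On $\{b_1=0\}$ consider the map

$$\Psi(\lambda,\alpha,b,c,p):=\big(\alpha+\lambda p,\ b-V(\lambda,\alpha,(b,c))\mathbf 1,\ c,\ p\big).$$

Its domain and target both have dimension $2n+m+r$. The function $V$ is uniformly Lipschitz in $(\lambda,\alpha,b)$, and it is convex and locally bounded in $c$. Thus $\Psi$ is locally Lipschitz, and $\Psi(\mathcal Z)$ is null.

Take admissible parameters $(a,b,c,p)\notin\Psi(\mathcal Z)$ with $c\in\mathcal C$, and let $\lambda_*\in\Lambda$ be the perturbed optimal value. Then $V(\lambda_*,a-\lambda_*p,(b,c))=0$, so these parameters are the image of $(\lambda_*,a-\lambda_*p,b-b_1\mathbf 1,c,p)$. This tuple is therefore good, which is the assertion. ∎

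For smooth data on a polytope, superlinear convergence can be sharpened. We use the error bound of Hoffman (1952): the distance from a point to the nonempty solution set of a fixed linear system is at most a constant times the violation of the system.

THEOREM 10. *Let the Slater condition hold, let $S$ be a polytope, and let $f$, $g$, $h$ have Lipschitz gradients on $S$. Suppose there is a point $x_*$ such that for each $w\in W_*$ some $\mu>0$ satisfies*

$$w^\top\varphi(x)\ge\mu\|x-x_*\|^2\qquad(x\in S).\tag{13}$$

*Then every infinite exact run has $e_k=O(e_{k-1}^2)$. If $f$, $g$, $h$ are polynomials of degree at most two, (13) holds whenever $S(w)$ is a singleton for every $w\in W_*$.*

*Proof.* By (13), $\mathcal X_*=\{x_*\}$, so $x_k\to x_*$. It suffices to bound $e_k/e_{k-1}^2$ along a subsequence with $w_k\to\bar w$. By Theorem 5, $\bar y^\top g(x_*)=\sigma$. Let $\mu$ be the constant in (13) for $\bar w$. Below, $k$ is large and $C$ denotes constants independent of $k$.

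The set $W_*$ is a polyhedron. It consists of all $w\in W$ such that $w^\top\varphi(x_*)=0$ and $\nabla(w^\top\varphi)(x_*)^\top(v-x_*)\ge0$ for every vertex $v$ of $S$. Let $\hat w_k$ be the point of $W_*$ nearest to $w_k$, and let $\eta_k:=\|w_k-\hat w_k\|$.

The pair $(x_k,w_k)$ is a saddle point of $L(\cdot,\cdot,\lambda_{k-1})$. Since $x_k\to x_*$ and $F(\lambda_{k-1})\to0$, complementary slackness gives $w_{k,j}=0$ whenever $\varphi_j(x_*)<0$. Thus $w_k^\top\varphi(x_*)=0$. Moreover, $\nabla_xL(x_k,w_k,\lambda_{k-1})^\top(v-x_k)\ge0$ for every vertex $v$. The Lipschitz property and Hoffman's bound yield

$$\eta_k\le C(e_{k-1}+\|x_k-x_*\|).\tag{14}$$

By (13), (2) and (11),

$$\mu\|x_k-x_*\|^2\le\bar w^\top\varphi(x_k)\le e_{k-1}\big(y_k^\top g(x_*)-\bar y^\top g(x_k)\big)\le Ce_{k-1}(\eta_k+\|x_k-x_*\|).$$

The last step uses $\hat y_k^\top g(x_*)\le\sigma=\bar y^\top g(x_*)$. Together with (14), this gives $\|x_k-x_*\|\le Ce_{k-1}$ and $\eta_k\le Ce_{k-1}$.

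Since $W_*$ is polyhedral and $\hat w_k\to\bar w$, we have $2\hat w_k-\bar w\in W_*$. Hence $\hat w_k^\top\varphi\ge\frac12\bar w^\top\varphi$ on $S$. Using (10) and $(\hat w_k-w_k)^\top\varphi(x_*)=0$, we obtain

$$\delta e_k+\tfrac\mu2\|\xi_k-x_*\|^2\le(\hat w_k-w_k)^\top\big(\varphi(\xi_k)-\varphi(x_*)\big)\le C\eta_k\|\xi_k-x_*\|.$$

Therefore $e_k\le C\eta_k^2\le Ce_{k-1}^2$.

For the last assertion, let $w\in W_*$, so that $S(w)=\mathcal X_*=\{x_*\}$. The feasible directions $v$ of $S$ at $x_*$ form a closed cone, and

$$w^\top\varphi(x_*+tv)=tA(v)+t^2B(v),$$

with $A(v)\ge0$ by optimality and $B(v)\ge0$ by convexity. By uniqueness, $A(v)+B(v)>0$ for unit $v$, and by compactness this sum is bounded away from zero. Since $S$ is bounded, (13) follows. ∎

Theorems 8, 9 and 10 combine into a converse of the known superlinear convergence result.

COROLLARY 11. *For almost all admissible perturbations in Theorem 9, an infinite exact run converges superlinearly if and only if $S_*$ is a singleton. Otherwise it converges linearly with the exact factor $\rho_*\in(0,1)$. If in addition $S$ is a polytope and the data have degree at most two, then the superlinear case is quadratic.*

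For a regular problem, Theorem 8 also compares the two dual algorithms. The partial dual, obtained by replacing $S$ with $\mathcal X$, has the unique solution $y_*$ (Barros *et al.*, 1996b, Lemma 2). The minimizers of its single-ratio problem at $y_*$ lie in $S_*$. By Theorem 5, its asymptotic factor is at most $\rho_*$. This agrees with the ranking that Barros *et al.* (1996b) found numerically.

### 3.3. Linear Case

Let $E_k(\theta,\chi)$ be the supremum of $e_k/e_0$ over all problems satisfying (5), in any dimension, and over all their exact runs with $e_0>0$. Linear problems show that Theorem 2 leaves almost no room for improvement.

THEOREM 12. *Let $k\ge1$ and $\rho:=\chi^{1/k}-\theta>0$. There are a generalized linear fractional program with $k+1$ ratios satisfying (5) and an exact run on it with*

$$\frac{e_k}{e_0}=\Big(1+\theta\sum_{j=1}^k\rho^{-j}\Big)^{-1}.\tag{15}$$

*Consequently, if $\rho<1$, then*

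$$\Big(1-\frac{\chi^{1/k}-1}\theta\Big)\rho^k\le E_k(\theta,\chi)\le\rho^k.$$

*Proof.* For $1\le j\le k+1$ put $\omega_j:=\chi^{(k+1-j)/k}$ and $\Phi_{j-1}:=\omega_j\rho^{j-1}$, and let $\Phi_{k+1}:=0$. Define

$$\lambda_0:=0,\qquad\lambda_j:=\lambda_{j-1}+\rho^{j-1}\quad(1\le j\le k),\qquad\lambda_{k+1}:=\lambda_k+\rho^k/\theta.$$

The polygon through the points $(\lambda_l,\Phi_l)$ has the successive slopes $-\theta\omega_2,\dots,-\theta\omega_{k+1},-\theta\omega_{k+1}$. It is therefore convex, and $-\theta\omega_j$ is a subgradient at $\lambda_{j-1}$. That is,

$$\Phi_l+\theta\omega_j(\lambda_l-\lambda_{j-1})\ge\Phi_{j-1}\qquad(0\le l\le k+1,\ 1\le j\le k+1).\tag{16}$$

Let $S=\mathcal X$ be a simplex with vertices $v_0,\dots,v_{k+1},\bar v$, and omit $h$. Define affine functions by

$$f_j(v_l):=\Phi_l+\theta\omega_j\lambda_l,\quad g_j(v_l):=\theta\omega_j,\qquad f_j(\bar v):=\omega_j\lambda_j,\quad g_j(\bar v):=\omega_j.$$

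Then (5), (C1) and (C2) hold.

At $v_{j-1}$ all components of $f-\lambda_{j-1}g$ equal $\Phi_{j-1}$, so $F(\lambda_{j-1})\le\Phi_{j-1}$. By (16) and $\omega_j(\lambda_j-\lambda_{j-1})\ge\Phi_{j-1}$, the $j$th component is at least $\Phi_{j-1}$ at every vertex. Hence the $j$th unit vector solves Step 1 exactly at $\lambda_{j-1}$.

The ratio $f_j/g_j$ equals $\lambda_j$ at $\bar v$. By (16), it is at least $\lambda_{j-1}+\rho^{j-1}/\theta\ge\lambda_j$ at every $v_l$. Thus its minimum over $S$ is $\lambda_j$, and the run produces $\lambda_1,\dots,\lambda_{k+1}$. All ratios equal $\lambda_{k+1}$ at $v_{k+1}$, so $\lambda_*=\lambda_{k+1}$. This proves (15).

For $\rho<1$, the right side of (15) equals $\rho^k$ divided by

$$\rho^k+(1-\rho^k)\frac\theta{1-\rho}.$$

Since $1-\rho\le\theta$, this divisor is at most $\theta/(1-\rho)$. This gives the lower bound on $E_k$, and the upper bound is Theorem 2. ∎

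For fixed $\theta$ and $\chi$, the two bounds differ by a factor $1-O(1/k)$. The same examples determine the order of the iteration count.

COROLLARY 13. *For $0<\theta\le1/2$ and $0<\epsilon\le1/2$, the least $k$ with $E_k(\theta,\chi)\le\epsilon$ satisfies*

$$\frac1{4\theta}\ln\frac\chi\epsilon\le k\le\Big\lceil\frac2\theta\ln\frac\chi\epsilon\Big\rceil.$$

*Proof.* The upper bound follows from (8). Since $\rho\ge1-\theta$, (15) gives $E_k\ge(1-\theta)^k\ge\exp(-2\theta k)$, so $2\theta k\ge\ln(1/\epsilon)$. If $2\theta k\le\ln\chi$, then $\rho\ge1+\theta$, and (15) gives $E_k>1/2$. Hence also $2\theta k>\ln\chi$. Adding the two inequalities completes the proof. ∎

For linear data on a polytope, Corollary 11 takes a simple form. Suppose the problem is regular and $S_*=\{x_*\}$. Then $x_*$ remains the minimizer of $w^\top\varphi$ for $w$ near $w_*$. Every such $w\in W$ with the same support as $w_*$ therefore lies in $W_*$. By uniqueness, that support consists of a single ratio. So for almost all linear problems in which at least two ratios, or one dualized constraint, are active at the optimum, infinite exact runs converge linearly and not superlinearly.

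## 4. Scaled Algorithm

In iteration $k$, Algorithm 4 of Barros *et al.* (1996b) divides $f_i$ and $g_i$ by $g_i(\xi_{k-1})$, and then performs one exact iteration on the scaled data. Here $\xi_0$ is supplied by the initialization. The resulting bound does not involve $\chi$, but its dependence on $\theta$ is worse than in Theorem 2.

PROPOSITION 14. *Let the Slater condition hold, and let $\theta\omega\le g\le\omega$ on all of $S$. Then the scaled algorithm satisfies*

$$e_k\le(1-\theta^2)^ke_0.$$

*For every $\theta\in(0,1)$ and $k\ge1$, equality holds for some run on a linear problem with $\chi=1$. If (P) is regular, every infinite run of the scaled algorithm satisfies (12).*

*Proof.* The scaled denominators lie between $\theta$ and $1/\theta$, so the bound follows from (4).

For equality, put $\epsilon_j:=(1-\theta^2)^j$. Let $S=\mathcal X$ be a simplex with vertices $v_0,\dots,v_k,\bar v$, and index the ratios by $j=0,\dots,k+1$. Define affine functions by

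$$g_j(\bar v):=\theta,\qquad g_j(v_l):=\begin{cases}\theta&\text{if }j=l+1,\\1&\text{otherwise,}\end{cases}\qquad f_j(v_l):=\begin{cases}-\epsilon_j&\text{if }j=l,\\0&\text{otherwise,}\end{cases}$$

$$f_j(\bar v):=-\theta(1-\theta)\epsilon_{j-1}\quad(1\le j\le k),\qquad f_0(\bar v):=f_{k+1}(\bar v):=0.$$

Since $f\le0$ and $f_{k+1}=0$, we have $\lambda_*=0$. For $j\le k$, the ratio $f_j/g_j$ has minimum $-\epsilon_j$, attained only at $v_j$. Starting with the unit vector of index 0 gives $\lambda_0=-1$ and $\xi_0=v_0$.

Suppose that $\lambda_{j-1}=-\epsilon_{j-1}$ and $\xi_{j-1}=v_{j-1}$, where $1\le j\le k$. All the scaled functions $(f_i+\epsilon_{j-1}g_i)/g_i(v_{j-1})$ are at most $\theta\epsilon_{j-1}$ at $\bar v$. The one with $i=j$ is at least $\theta\epsilon_{j-1}$ at every vertex. Hence the unit vector of index $j$ solves the scaled Step 1, and it yields $\lambda_j=-\epsilon_j$ and $\xi_j=v_j$. By induction, $e_k=(1-\theta^2)^ke_0$.

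Finally, let (P) be regular. In terms of the original data, with multipliers renormalized to lie in $W$, the scaled Step 1 maximizes $G(w,\lambda_{k-1})/y^\top g(\xi_{k-1})$. Let $w_k$ be its solution, and let $w_k'$ maximize $G(\cdot,\lambda_{k-1})$. Then

$$G(w_k,\lambda_{k-1})\ge\gamma_kF(\lambda_{k-1}),\qquad\gamma_k:=\frac{y_k^\top g(\xi_{k-1})}{y_k'^\top g(\xi_{k-1})}.$$

Both $d(w_k)$ and $d(w_k')$ tend to $\lambda_*$. By Lemma 4 and the uniqueness of $w_*$, both $y_k$ and $y_k'$ tend to $y_*$, so $\gamma_k\to1$. The run is thus an asymptotically exact run of Algorithm 1, and Theorem 8 applies. ∎

On regular problems, then, scaling does not change the asymptotic factor. In the worst case it raises the dependence of the iteration count on $\theta$ from $\theta^{-1}$ to $\theta^{-2}$.

## 5. Conclusions

The dual algorithm adapts by itself to the scales of the ratios. Its worst-case error after $k$ exact iterations is $(\chi^{1/k}-\theta)^k$ times the initial error, up to a factor that tends to one. The logarithmic dependence on $\chi$ persists under any fixed relative accuracy and without constraint qualifications. The strong Slater condition is not needed for superlinear convergence, whereas the uniqueness condition is necessary for almost all problems.

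Two questions remain open. Our extremal examples use a number of ratios that grows with $k$ and a particular choice among the optimal solutions of Step 1, so the exact worst case for a fixed number of ratios is not determined. Also, for problems that are not regular, Theorem 5 gives only an upper bound on the asymptotic factor.

## References

Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P., and Roy, S. (2019). Level-set methods for convex optimization. *Mathematical Programming*, **174**, 359–390.

Barros, A.I., Frenk, J.B.G., Schaible, S., and Zhang, S. (1996a). A new algorithm for generalized fractional programs. *Mathematical Programming*, **72**, 147–175.

Barros, A.I., Frenk, J.B.G., Schaible, S., and Zhang, S. (1996b). Using duality to solve generalized fractional programming problems. *Journal of Global Optimization*, **8**, 139–170.

Borde, J. and Crouzeix, J.P. (1987). Convergence of a Dinkelbach-type algorithm in generalized fractional programming. *Zeitschrift für Operations Research*, **31**, A31–A54.

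Chen, H.J., Schaible, S., and Sheu, R.L. (2009). Generic algorithm for generalized fractional programming. *Journal of Optimization Theory and Applications*, **141**, 93–105.

Crouzeix, J.P., Ferland, J.A., and Schaible, S. (1985). An algorithm for generalized fractional programs. *Journal of Optimization Theory and Applications*, **47**, 35–49.

Drusvyatskiy, D. and Lewis, A.S. (2011). Generic nondegeneracy in convex optimization. *Proceedings of the American Mathematical Society*, **139**, 2519–2527. Numbering as in arXiv:1005.1082.

El Haffari, M. and Roubi, A. (2017). Convergence of a proximal algorithm for solving the dual of a generalized fractional program. *RAIRO Operations Research*, **51**, 985–1004.

Frenk, J.B.G. and Schaible, S. (2005). Fractional programming. In *Handbook of Generalized Convexity and Generalized Monotonicity*, pages 335–386. Springer, New York.

Gol'shtein, E.G. (1972). *Theory of Convex Programming*. American Mathematical Society, Providence.

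Gugat, M. (1996). A fast algorithm for a class of generalized fractional programs. *Management Science*, **42**, 1493–1499.

Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, **49**, 263–265.

Larman, D.G. (1971). On a conjecture of Klee and Martin for convex bodies. *Proceedings of the London Mathematical Society (3)*, **23**, 668–682.

Pataki, G. and Tunçel, L. (2001). On the generic properties of convex optimization problems in conic form. *Mathematical Programming*, **89**, 449–457.

Radzik, T. (1992). Newton's method for fractional combinatorial optimization. In *Proceedings of the 33rd Annual Symposium on Foundations of Computer Science*, pages 659–669.

Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

Schaible, S. (1976). Fractional programming. II, On Dinkelbach's algorithm. *Management Science*, **22**, 868–873.

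Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, **8**, 171–176.

Wang, J., Chen, H., and Xia, Y. (2026). Minimax-optimal root finding for monotone concave functions. Preprint, arXiv:2612.46638.
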